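# The efficiency bound for local linear estimation in random effects panels, and the number of steps needed to reach it

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far two-step local linear estimators for short random effects panels are from the best estimator with the same bias. The regressors need not have a joint density over time: ties and smooth deterministic movements, such as ageing, are allowed. At almost every point, the variance bound for regular estimators under normal errors is a discounted sum of the exact return probabilities of a Markov chain generated by the regressors. An iterated estimator attains the bound without knowledge of the chain. A $k$-step estimator with explicit weights has efficiency at least $\tanh^2(k\theta)$, where $\cosh\theta=1+2\sigma_v^2/(T\sigma_u^2)$. For $k\ge2$, no choice of weights improves this guarantee if $T$ is even or $T(T+1)\ge 2k^2$. We also correct the variance formula of Su and Ullah (2007).

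*Keywords:* Efficiency bound; Local linear estimation; Markov chains; Panel data; Random effects

*JEL classification:* C14; C23

## 1. Introduction

Several methods use the error covariance of a panel to improve on local linear least squares (LLLS). Lin and Carroll (2000) show that local weighting does not help. Ruckstuhl et al. (2000) transform the dependent variable with a pilot fit and smooth again. Su and Ullah (2007) develop this into a class indexed by a scalar $\tau$, with an undersmoothed pilot. See also Martins-Filho and Yao (2009) and Su et al. (2013). For regressors with a joint density, Wang (2003) obtains a variance governed by the diagonal of the inverse covariance matrix, and finds that one update is as efficient as full iteration.

Su and Ullah (2007) restrict only the marginal densities of the regressors. This generality matters, because age, tenure and any variable that is unchanged for part of the sample have no joint density over time. Chen et al. (2008) allow ties in their minimax theory, but their smoother uses only observations near the point of interest. Shimizu (2024) allows cluster-level regressors and studies unweighted smoothers. To our knowledge, neither the best attainable variance for such general designs nor the loss from stopping after two steps has been determined.

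This paper answers both questions for fixed $T$, provided that any deterministic movements of the regressors are smooth. There are three results. First, we obtain the limit law of the $k$-step extensions of the Su–Ullah estimator. It shows that their variance factor $\tau^2$ is incorrect in general. Second, we find the efficiency bound and attain it. Wang's variance is a special case, and regular estimators cannot reach it when the regressor is age. Third, we bound the loss from stopping after $k$ steps. The bound is sharp for two steps and every $T\ge2$, and for every $k\ge2$ when $T$ is even.

Some of the ideas have precedents in other settings. Tjur (1991) and Jochmans and Weidner (2019) relate variances in finite linear models to networks. Our weights come from Chebyshev acceleration (Golub and Varga, 1961), and the extremal argument is of the kind used in Gaussian quadrature (Golub and Meurant, 2010). For $k=1$ our guarantee is the Kantorovich bound for least squares (Watson, 1955). The minimax calculation adapts Sacks and Ylvisaker (1978) and Fan (1992).

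Section 2 defines the estimators, Section 3 states the results, and Section 4 gives examples. Proofs are in the Appendix.

## 2. The estimators

The model is

$$y_{it}=m(z_{it})+u_i+v_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T,\tag{2.1}$$

where $z_{it}\in\mathbb R^q$, $T\ge2$ is fixed and $n\to\infty$. Put $\varepsilon_{it}=u_i+v_{it}$ and $d=T\sigma_u^2/(\sigma_v^2+T\sigma_u^2)$. Let $J$ be the $T\times T$ matrix with all entries $1/T$. The covariance matrix of $\varepsilon_i$ and its inverse are

$$\Sigma=\sigma_v^2\{I-J+J/(1-d)\},\qquad P=\sigma_v^{-2}(I-dJ).$$

A $T\times T$ matrix acts on a stacked $nT$-vector individual by individual.

The target is $M(z)=(m(z),h\dot m(z)')'$. Write $S_h(z)Y$ for its LLLS estimator with kernel $K$ and bandwidth $h$. Let $S$ be the $nT\times nT$ matrix that gives the LLLS fitted values at the sample points with a pilot bandwidth $h_0$. Given matrices $W_j=\alpha_jI+\beta_jJ$, define the *$k$-step estimator* $\widehat M_k$ by

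$$Y^{(1)}=Y,\qquad Y^{(j+1)}=W_jY+(I-W_j)SY^{(j)},\qquad \widehat M_k=S_h(z)Y^{(k)}.\tag{2.2}$$

Thus $\widehat M_1$ is LLLS, and $\widehat M_2$ with $W_1=\tau P^{1/2}$ is the estimator of Su and Ullah (2007).

We also use an iterated estimator $\widehat M^*$, with first component $\widehat m^*$. Treat $d$ as known for now.

1. Choose $k_n\to\infty$ with $k_n=o(\log(h/h_0))$, and compute (2.2) for $k\le k_n$ with every $W_j=I-dJ$.
2. Among these estimators, let $\widehat M^*$ be the one whose variance matrix, conditional on the regressors, has the smallest trace.

The second step is computable because each $\widehat M_k$ is linear in $Y$.

## 3. Asymptotic properties

Draw two dates $s,t$ independently and uniformly from $\{1,\dots,T\}$. Let $\Pi(x,\cdot)$ be the conditional law of $z_{1s}$ given $z_{1t}=x$. This is the transition kernel of a reversible Markov chain. Its probability of being *exactly* at its starting point after $j$ moves is

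$$\pi_j(z)=\Pi^j(z,\{z\}).$$

We use the following conditions, where $z_i=(z_{i1},\dots,z_{iT})$ and $B(x,\delta)$ denotes a ball.

**A1.** The $z_i$, the $u_i$ and the $v_{it}$ form three independent i.i.d. families. The errors have mean zero and variances $\sigma_u^2,\sigma_v^2\in(0,\infty)$.

**A2.** Each $z_{it}$ has a density $f_t$. The sum $\bar f=\sum_tf_t$ is continuous almost everywhere, vanishes off a compact set $\mathcal C$, and lies between two positive constants on $\mathcal C$. For some $c>0$, the volume of $\mathcal C\cap B(x,\delta)$ is at least $c\delta^q$ whenever $x\in\mathcal C$ and $\delta\le1$.

**A3.** $m$ has bounded continuous second derivatives on $\mathbb R^q$.

**A4.** $K$ is a compactly supported Lipschitz density with $K(u)=K(-u)$ and $K(0)>0$.

**A5.** $nh^{q+4}=O(1)$, $h_0/h\to0$ and $nh_0^q/\log n\to\infty$.

**A6.** There are countably many $C^1$ diffeomorphisms $\phi_l$ between open subsets of $\mathbb R^q$ such that, for almost every $x\in\mathcal C$, each atom of $\Pi(x,\cdot)$ equals some $\phi_l(x)$.

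A6 covers jointly continuous regressors, stayers, ageing, smooth invertible dynamics and their mixtures. It leaves the nonatomic part of $\Pi$ unrestricted, and the $\phi_l$ need not be known.

Let $U(u)=(1,u')'$, and put

$$Q=\bar f(z)\!\int\! UU'K,\quad \Gamma=\bar f(z)\!\int\! UU'K^2,\quad \Omega=Q^{-1}\Gamma Q^{-1},\quad b_n=\Big(\tfrac{h^2}{2}\!\int\! u'\ddot m(z)u\,K(u)\,du,\ 0'\Big)'.$$

An estimator $\check M$ has *variance factor* $V$ if $\sqrt{nh^q}(\check M-M(z)-b_n)\xrightarrow{d}N(0,V\Omega)$. The theorems hold for all $z\in\mathcal C$ outside a null set that depends only on the law of $z_i$.

Define polynomials by

$$a_1=0,\qquad a_{j+1}(\lambda)=(1-\alpha_j-\beta_j\lambda)a_j(\lambda)-\beta_j,\qquad R_k(\lambda)=1-(1-d\lambda)a_k(\lambda)/d.\tag{3.1}$$

**Theorem 3.1.** *Under A1–A6 there is a probability measure $\rho_z$ on $[0,1]$ with moments $\pi_j(z)$. For any fixed $k$ and $W_1,\dots,W_{k-1}$, the estimator $\widehat M_k$ has variance factor*

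$$V_k=\sigma_v^2\int\Big\{1+\frac{d^2\lambda(1-\lambda)}{1-d}R_k(\lambda)^2\Big\}\frac{\rho_z(d\lambda)}{1-d\lambda}.\tag{3.2}$$

In particular, $V_k$ is never below

$$V^*=\sigma_v^2\sum_{j=0}^\infty d^j\pi_j(z).\tag{3.3}$$

This bound extends beyond the class (2.2). Consider regression functions

$$m_n=m+(nh^q)^{-1/2}\sum_l\psi_l((\cdot-x_l)/h),$$

with finitely many $x_l\in\mathcal C$ and $\psi_l\in C_c^\infty(\mathbb R^q)$. Their second derivatives are uniformly bounded when $h\asymp n^{-1/(q+4)}$. Call $\check M$ *regular* if, under every such sequence,

$$\sqrt{nh^q}\,\{\check M-E(\widehat M_1\mid z_1,\dots,z_n)\}$$

converges to one and the same law. Thus a regular estimator tracks the bias of LLLS under local changes in $m$.

For a comparison with no restriction on bias, let $\mathcal M(L,\bar L)$ consist of the $C^2$ functions that satisfy, for all $x$,

$$\|\ddot m(x)\|\le\bar L,\qquad |m(x)-m(z)-\dot m(z)'(x-z)|\le L|x-z|^2/2.$$

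**Theorem 3.2.** *Assume A1–A6.*

*(i) $\widehat M^*$ is regular and has variance factor $V^*$.*

*(ii) If the errors are normal, the limit law of every regular estimator is the convolution of $N(0,V^*\Omega)$ with some probability law.*

*(iii) Fix $L,\eta>0$. Take $K\propto(1-|u|^2)_+$ and the bandwidth $h$ in (A.6). For every sufficiently large $\bar L$, with probability tending to one, the maximum conditional mean squared error of $\widehat m^*$ over $\mathcal M(L,\bar L)$ is at most $1+\eta$ times that of any estimator linear in $Y$.*

The last theorem gives the cost of stopping early. Define $\theta>0$ by

$$\cosh\theta=2/d-1=1+2\sigma_v^2/(T\sigma_u^2).$$

**Theorem 3.3.** *Assume A1–A6.*

*(i) Some $k$-step estimator has $V_k=V^*$ if and only if $\rho_z$ has at most $k-1$ support points in $(0,1)$.*

*(ii) The weights*

$$W_j=\frac{I-dJ}{1-d\cos^2(j\pi/2k)},\qquad j=1,\dots,k-1,\tag{3.4}$$

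*give $V^*/V_k\ge\tanh^2(k\theta)$ for every design.*

*(iii) Let $k\ge2$, and let $T$ be even or $T(T+1)\ge2k^2$. There is a design satisfying A2 and A6 for which, at almost every point of a unit cube, every $k$-step estimator has $V^*/V_k\le\tanh^2(k\theta)$.*

Four remarks follow.

(a) Theorem 3.1 of Su and Ullah (2007) gives the factor $\tau^2$, which can be arbitrarily small. The correct factor is (3.2), with

$$R_2(\lambda)=1-\frac{\tau(1-d\lambda)}{\sigma_v(1+\sqrt{1-d})}.$$

The discrepancy comes from the term $B_{13}$ in their proof. That term is the smoothed pilot noise, and it is in general of the same order as the leading term.

(b) Since $T^{-j}\le\pi_j\le1$, we have $\sigma_v^2/(1-d/T)\le V^*\le\sigma_v^2+T\sigma_u^2$. The lower value is Wang's. As $\sigma_u^2\to\infty$, $V^*$ stays bounded exactly when the expected number of returns to $z$ is finite.

(c) Theorem 3.1 is unchanged if the $\alpha_j,\beta_j$ are consistently estimated. The estimator $\widehat M^*$ keeps the factor $V^*$ if $d$ is consistently estimated from $o(n)$ individuals who are then set aside.

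(d) We do not know whether the guarantee in Theorem 3.3(ii) is sharp when $T$ is odd and $T(T+1)<2k^2$.

## 4. Examples

The numbers in this section are evaluations of the limit formulas.

*Jointly continuous regressors.* Here $\pi_j=T^{-j}$, so $\rho_z$ is a point mass and two steps suffice. For the Su–Ullah class,

$$V_2=\frac{\sigma_v^2}{1-d/T}\Big\{1+\frac{d^2(T-1)}{T^2(1-d)}\Big(1-\frac{\tau}{\tau^*}\Big)^2\Big\},\qquad \tau^*=\frac{\sigma_v(1+\sqrt{1-d})}{1-d/T}.$$

With their simulation parameters $T=4$ and $\sigma_u=\sigma_v=1$, the factor is 2 at $\tau=0$, 1.4 at $\tau=1$ and 1.25 at $\tau^*\approx1.81$.

*Age.* Let $q=1$ and $T=2$. Let $z_{i1}$ be uniform on $[0,N]$ for an integer $N$, and let $z_{i2}=z_{i1}+1$. For $z\in(j,j+1)$ with $0<j<N$, the chain is a lazy reflecting random walk on $\{0,\dots,N\}$ started at $j$. The solution of $(I-d\Pi)\gamma=1_{\{j\}}$ is proportional to $\cosh(i\theta)$ for $i\le j$ and to $\cosh((N-i)\theta)$ for $i\ge j$. The equation at $j$ then gives

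$$V^*=\frac{2\sqrt{\det\Sigma}}{\tanh(j\theta)+\tanh((N-j)\theta)}.$$

Far from both ends, $V^*$ tends to $\sqrt{\det\Sigma}$, the geometric mean of the LLLS factor and Wang's factor. With $\sigma_u^2=4$ and $\sigma_v^2=1$, LLLS has factor 5, the best two-step estimator has 3.4, and the bound tends to 3. The joint density formula would give 1.8. The bound depends on the whole age range, including ages at which nobody observed near $z$ is ever observed.

*Worst designs.* Table 1 gives the sharp efficiency guarantee $\tanh^2(k\theta)$.

Table 1. Worst-case efficiency of the best $k$-step estimator

| $T$ | $\sigma_u^2/\sigma_v^2$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| 4 | 1 | 0.918 | 0.988 | 0.998 |
| 4 | 4 | 0.574 | 0.814 | 0.927 |
| 10 | 4 | 0.311 | 0.544 | 0.724 |

## Appendix A

Let $\mu(dx)=\bar f(x)dx$. Let $\mathcal H$ be the space of square integrable $\mathbb R^T$-valued functions of $z_1$, with $\langle w,\tilde w\rangle=E\,w'\tilde w$. Embed $L^2(\mu)$ isometrically by $g\mapsto(g(z_{11}),\dots,g(z_{1T}))'$, and let $\mathsf E$ be the orthogonal projection onto it. Then $\mathsf EJg=\Pi g$, so $\Pi$ is self-adjoint on $L^2(\mu)$ with spectrum in $[0,1]$.

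Write $[w]$ for the stacked vector of the $w(z_i)$. On $\mathbb R^{nT}$, put $\langle x,\tilde x\rangle_n=x'\tilde x/n$, so that $E\|[w]\|_n^2=\|w\|^2$. The relation $x\simeq\tilde x$ means $\|x-\tilde x\|_n=o_p(1)$. The letter $C$ denotes a generic constant.

A *bump at $y$* is a sequence $h^{-q/2}\psi((\cdot-y)/h)$ with profile $\psi\in C_c^\infty$. Given a set $\mathcal G$, let $\mathcal B$ be the space of finite sums of bumps at points of $\mathcal G$. Let $\mathcal L$ be its closure among sequences in $L^2(\mu)$, under the seminorm $\limsup_n\|g\|$.

**Lemma A.1.** *There is a set $\mathcal G\subset\mathcal C$ of full $\mu$-measure, consisting of continuity points of $\bar f$, with the following properties for all continuous $F$ on $[0,1]$.*

*(i) $\langle g,\tilde g\rangle_0=\lim\langle g,\tilde g\rangle$ exists for $g,\tilde g\in\mathcal L$.*

*(ii) For $z\in\mathcal G$ the measure $\rho_z$ exists, and bumps $g,\tilde g$ at $z$ satisfy $\langle g,F(\Pi)\tilde g\rangle\to\langle g,\tilde g\rangle_0\int F\,d\rho_z$.*

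*(iii) $F(\Pi)\mathcal L\subset\mathcal L$.*

**Proof.** Add the identity and all inverses to the family $\{\phi_l\}$. The union of the graphs is then a symmetric set. Restricting the symmetric measure $\mu(dx)\Pi(x,dx')$ to this set and to its complement gives $\Pi=\Pi_a+\Pi_c$, with both parts self-adjoint. After a change on a null set, $\Pi_c(x,\cdot)$ is atomless for every $x$, and hence so is $\Pi_c^2(x,\cdot)$. Assigning each atom to the first map that produces it, write

$$\Pi_a(x,\cdot)=\sum_lp_l(x)\delta_{\phi_l(x)}.$$

Let $\mathcal G_0\subset\mathcal C$ be a Borel set of full measure whose elements are continuity points of $\bar f$ and Lebesgue points of the countably many functions

$$p_l,\qquad \sum_{l>\nu}p_l,\qquad \pi_j,\qquad \Pi^j(x,B(x,1/\nu)\setminus\{x\}),\qquad \Pi_c^2(x,B(x,1/\nu)).$$

These points are interior to $\mathcal C$ by A2. Put

$$\mathcal G=\{y\in\mathcal G_0:\Pi^j(y,\mathcal G_0)=1\text{ for all }j\}.$$

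This set has full measure because $\mu$ is stationary. If $y\in\mathcal G$ and $p_l(y)>0$, then $\phi_l(y)\in\mathcal G$.

Bumps at different points are eventually orthogonal. For bumps at the same $y$, the inner product tends to $\bar f(y)\int\psi\tilde\psi$. Approximation gives (i).

Let $g,\tilde g$ be bumps at $y\in\mathcal G$. Let $H$ be either $\Pi_c^2$ or the off-diagonal part of $\Pi^j$. For each $\nu$,

$$\limsup|\langle g,H\tilde g\rangle|\le C\limsup h^{-q}\int_{B(y,Ch)}H(x,B(x,1/\nu))\,dx\le C\,H(y,B(y,1/\nu)).$$

The right side tends to zero as $\nu\to\infty$. Hence $\|\Pi_cg\|\to0$, and

$$\langle g,\Pi^j\tilde g\rangle=\int g\tilde g\,\pi_j\,d\mu+o(1)\to\pi_j(y)\langle g,\tilde g\rangle_0.$$

So the normalized spectral measures of $\Pi$ at a nonzero bump have moments converging to $\pi_j(y)$. They therefore converge weakly to a measure $\rho_y$ with these moments. The Weierstrass theorem gives (ii).

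For (iii), set $A_lw=p_l\cdot(w\circ\phi_l)$. For any index set $\mathcal I$, the Cauchy–Schwarz inequality and stationarity give

$$\Big|\Big\langle g,\sum_{l\in\mathcal I}A_lw\Big\rangle\Big|^2\le\|w\|^2\int g^2\sum_{l\in\mathcal I}p_l\,d\mu .$$

Now $\Pi_ag=\Pi_a^*g=\sum_lA_l^*g$. By the last display, the terms with $l>\nu$ contribute a squared seminorm of at most $C\sum_{l>\nu}p_l(y)$, and each term with $p_l(y)=0$ is negligible.

If $p_l(y)>0$, a change of variables gives

$$A_l^*g=\bar f^{-1}\cdot\Big(\frac{g\,p_l\,\bar f}{|\det D\phi_l|}\Big)\circ\phi_l^{-1}.$$

Here $y$ is a Lebesgue point of $p_l$, the map $\phi_l$ is $C^1$, and $\bar f$ is continuous at $y$ and $\phi_l(y)$. So this function is within $o(1)$ in norm of a bump at $\phi_l(y)$, with profile proportional to $\psi(D\phi_l(y)^{-1}\cdot)$. Thus $\Pi g\in\mathcal L$. Linearity, $\|\Pi\|\le1$ and the Weierstrass theorem give (iii). □

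**Lemma A.2.** *(i) With probability tending to one, the absolute row and column sums of $S$ are at most $C$, and every $C^2$ function $g$ satisfies $|S[g]-[g]|_{\max}\le Ch_0^2\sup\|\ddot g\|$.*

*(ii) If $w$ is a bounded sequence in $\mathcal H$ with $\mathsf Ew\in\mathcal L$, then $S'[w]\simeq[\mathsf Ew]$.*

**Proof.** The entries of $S$ are $n^{-1}\widehat\Lambda(z_{it},z_{js})$, where, with $e=(1,0,\dots,0)'$,

$$\widehat\Lambda(x,x')=h_0^{-q}e'\widehat Q_0(x)^{-1}(UK)\Big(\frac{x'-x}{h_0}\Big),\qquad \widehat Q_0(x)=\frac1{nh_0^q}\sum_{i,t}(UU'K)\Big(\frac{z_{it}-x}{h_0}\Big).$$

The matrices $E\widehat Q_0(x)$ are uniformly positive definite on $\mathcal C$. Indeed, by A2 and A4, $K(u)\bar f(x+h_0u)$ is bounded below on a subset of the unit ball whose volume is bounded below. Also, the volume of $\{|u|\le1:|c'U(u)|\le\eta\}$ tends to zero with $\eta$, uniformly over unit vectors $c$.

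Apply Bernstein's inequality for each $t$ on a grid of polynomial size, and use the Lipschitz property of $K$. This gives $\sup_{\mathcal C}\|\widehat Q_0-E\widehat Q_0\|=o_p(1)$. It also shows that, with probability tending to one, every ball of radius $O(h_0)$ contains at most $Cnh_0^q$ sample points. Part (i) follows, since $|\widehat\Lambda|\le Ch_0^{-q}1\{|x-x'|\le Ch_0\}$ and $S$ reproduces affine functions.

Define $\Lambda$ by using $E\widehat Q_0$ in place of $\widehat Q_0$. The resulting change in $S$ has absolute row and column sums $o_p(1)$, and hence operator norm $o_p(1)$. After this change, entry $(j,s)$ of $S'[w]$ is

$$n^{-1}\sum_{i,t}w_t(z_i)\Lambda(z_{it},z_{js}).$$

The terms with $i=j$ are bounded by $C|w(z_j)|/(nh_0^q)$ and are negligible. Given $z_{js}=x'$, the remaining sum has mean $(1-1/n)\Lambda^*\mathsf Ew(x')$, where

$$\Lambda^*g(x')=\int g(x)\Lambda(x,x')\mu(dx).$$

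Its variance is at most $n^{-1}T\,E\sum_tw_t^2\Lambda(z_{1t},x')^2$. The integral of this bound against $\mu(dx')$ is $O(1/(nh_0^q))$. Hence $S'[w]\simeq[\Lambda^*\mathsf Ew]$.

The operators $\Lambda^*$ are uniformly bounded by the Schur test. For $x$ within $O(h)$ of a fixed $y\in\mathcal G$, we have uniformly

$$\bar f(x)\Lambda(x,x')=h_0^{-q}K((x'-x)/h_0)(1+o(1)).$$

As $h_0/h\to0$, it follows that $\|\Lambda^*g-g\|\to0$ for bumps, and therefore on $\mathcal L$. □

**Lemma A.3.** *Let $w,\tilde w\in\mathcal L+J\mathcal L$. Then $\langle w,\tilde w\rangle$ has a limit $\langle w,\tilde w\rangle_0$, and $\langle[w],[\tilde w]\rangle_n$ converges to it in probability. If $\hat w\simeq[w]$ and $\hat w$ depends only on the regressors, then*

$$n^{-1/2}\hat w'\varepsilon\xrightarrow{d}N(0,\langle w,\Sigma w\rangle_0).$$

**Proof.** The limit exists by Lemma A.1 and $\mathsf EJg=\Pi g$. Elements of $\mathcal B+J\mathcal B$ are bounded by $Ch^{-q/2}$, and $nh^q\to\infty$. For such elements, Chebyshev's inequality gives the law of large numbers, and Lindeberg's theorem applies to $n^{-1/2}[w]'\varepsilon$. Approximation in mean square extends both conclusions. Finally, the conditional variance of $n^{-1/2}(\hat w-[w])'\varepsilon$ is $o_p(1)$. □

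**Proof of Theorem 3.1.** Fix $z\in\mathcal G$ and $c\in\mathbb R^{q+1}$. Define $\hat r$ by $\sqrt{nh^q}\,c'S_h(z)=n^{-1/2}\hat r'$, and put

$$r=h^{-q/2}c'Q^{-1}(UK)((\cdot-z)/h).$$

The sequence $r$ is a limit of bumps at $z$, and $\langle r,r\rangle_0=c'\Omega c$. The law of large numbers and Taylor's theorem give

$$\hat r\simeq[r],\qquad n^{-1}\sum_{i,t}|\hat r_{it}|=O_p(h^{q/2}),\qquad S_h(z)[m]=M(z)+b_n+o_p(h^2).\tag{A.1}$$

Write $Y^{(j)}=D_jY$, so that $D_1=I$ and $D_{j+1}=W_j+(I-W_j)SD_j$. Each $D_j$ has operator norm $O_p(1)$. We have

$$D_{j+1}-I=(I-W_j)\{S(D_j-I)+S-I\}.$$

By Lemma A.2(i), with probability tending to one and simultaneously for all $k$ and all $C^2$ functions $g$,

$$|D_k[g]-[g]|_{\max}\le C^kh_0^2\sup\|\ddot g\|.\tag{A.2}$$

Here $C$ depends on the weights only through a bound on the $|\alpha_j|$ and $|\beta_j|$. So the conditional bias of $\widehat M_k$ is $b_n+o_p(h^2)$.

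Next we claim that, for $g\in\mathcal L$,

$$D_j'[g]\simeq[g-(J-\Pi)a_j(\Pi)g].\tag{A.3}$$

This is trivial for $j=1$. Lemma A.2(ii) gives

$$D_{j+1}'[g]\simeq[\alpha_jg+\beta_jJg]+D_j'[(1-\alpha_j-\beta_j\Pi)g].$$

By Lemma A.1(iii), the induction hypothesis applies to the last term. The recursion (3.1) then yields (A.3) for $j+1$.

Put $a=a_k$ and $w=r-(J-\Pi)a(\Pi)r$. By Lemma A.3, the stochastic term $n^{-1/2}\hat r'D_k\varepsilon$ tends in law to $N(0,\langle w,\Sigma w\rangle_0)$. Moreover,

$$(I-J)w=(I-J)\{1+\Pi a(\Pi)\}r,\qquad Jw=J\{1-(1-\Pi)a(\Pi)\}r.$$

Hence $\langle w,\Sigma w\rangle=\sigma_v^2\langle r,F(\Pi)r\rangle$, where

$$F=(1-\lambda)(1+\lambda a)^2+\frac{\lambda\{1-(1-\lambda)a\}^2}{1-d}=\frac1{1-d\lambda}\Big[1+\frac{\lambda(1-\lambda)}{1-d}\{d-(1-d\lambda)a\}^2\Big].$$

The second equality follows by comparing powers of $a$. Lemma A.1(ii) and the Cramér–Wold device give (3.2). □

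**Proof of Theorem 3.2.** Put $g^*=(1-d\Pi)^{-1}r\in\mathcal L$ and $w^*=(I-dJ)g^*$. Then

$$\Sigma w^*=\sigma_v^2g^*,\qquad \langle w^*,\Sigma w^*\rangle_0=\sigma_v^2\langle r,g^*\rangle_0=V^*c'\Omega c.\tag{A.4}$$

(i) When every $W_j=I-dJ$, we have $R_k=(d\lambda)^{k-1}$, so $V_k\to V^*$. The selected index $\hat k$ depends only on the regressors. Put $\hat w=D_{\hat k}'\hat r$, and let $\sum_c$ denote a sum over the coordinate vectors $c$. Comparing $\hat k$ with each fixed $k$ gives

$$\sum_c\langle\hat w,\Sigma\hat w\rangle_n\le V^*\operatorname{tr}\Omega+o_p(1).\tag{A.5}$$

In particular, $\|\hat w\|_n=O_p(1)$.

For $g\in\mathcal B$ we have $\sup\|\ddot g\|=O(h^{-2-q/2})$. So (A.1) and (A.2) imply

$$\langle\hat w,[g]\rangle_n=\langle\hat r,[g]\rangle_n+O_p(C^{k_n}h_0^2/h^2)\xrightarrow{p}\langle r,g\rangle_0.$$

Since $\|\hat w\|_n=O_p(1)$, this convergence extends to $g\in\mathcal L$. Taking $g=g^*$ gives $\langle\hat w,\Sigma[w^*]\rangle_n\xrightarrow{p}V^*c'\Omega c$. Together with (A.4) and (A.5), this shows that

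$$\sum_c\langle\hat w-[w^*],\Sigma(\hat w-[w^*])\rangle_n=o_p(1).$$

By linearity, $\hat w\simeq[w^*]$ for every $c$. Lemma A.3 gives the limit $N(0,V^*\Omega)$ for the stochastic term, which does not depend on $m$. Under any $m_n$, (A.2) shows that the conditional means of $\widehat M^*$ and $\widehat M_1$ differ by $o_p((nh^q)^{-1/2})$. This proves (i).

(ii) We use the following case of the convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2). Suppose that experiments indexed by an inner product space are locally asymptotically normal, and that $\chi$ is a continuous linear map from that space into $\mathbb R^{q+1}$. Suppose that statistics $Z_n$ are such that $Z_n-\chi(g)$ has the same limit law under every $g$. Then that law has a convolution factor $N(0,\Psi)$, where $c'\Psi c$ is the squared norm of the functional $c'\chi$.

For $g\in\mathcal B$, the log likelihood ratio of $m+n^{-1/2}g$ to $m$ is

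$$n^{-1/2}[Pg]'\varepsilon-\tfrac12\langle[g],P[g]\rangle_n.$$

Lemma A.3 gives local asymptotic normality, with inner product $\sigma_v^{-2}\langle g,(1-d\Pi)\tilde g\rangle_0$. For a regular estimator, take $Z_n=\sqrt{nh^q}(\check M-S_h(z)[m])$ and $c'\chi(g)=\langle r,g\rangle_0$. This functional is represented by $\sigma_v^2g^*$, which lies in the closure of $\mathcal B$. By (A.4), its squared norm is $V^*c'\Omega c$.

(iii) Let $\kappa=(1-|u|^2)_+$, $I_1=\int\kappa$, $I_2=\int\kappa^2$ and $\delta=Lh^2/2$. Choose $h$ so that

$$nh^q\delta^2\bar f(z)(I_1-I_2)=V^*.\tag{A.6}$$

LLLS reproduces affine functions, and $\int|u|^2K=(I_1-I_2)/I_1$. By (A.2), the maximum absolute conditional bias of $\widehat m^*$ is therefore at most $\delta\{(I_1-I_2)/I_1+o_p(1)\}$. By the proof of (i), its conditional variance is $\delta^2\{I_2(I_1-I_2)/I_1^2+o_p(1)\}$. Its maximum risk is thus at most

$$\delta^2\{(I_1-I_2)/I_1+o_p(1)\}.\tag{A.7}$$

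For the lower bound, take any linear estimator $\omega'Y$, where $\omega$ depends on the regressors. By Cauchy–Schwarz, its conditional risk at a function $m_0$ is

$$(\omega'[m_0]-m_0(z))^2+\omega'\Sigma\omega\ge\frac{m_0(z)^2}{1+[m_0]'P[m_0]}.\tag{A.8}$$

Choose $\psi\in C_c^\infty$ with $\kappa\le\psi\le1$ and $\int\psi^2$ close to $I_2$. Let $g$ be the bump at $z$ with this profile, and put $g^\circ=(\sigma_v^2/V^*)(1-d\Pi)^{-1}g$. By Lemma A.1,

$$\langle g^\circ,Pg^\circ\rangle_0=\bar f(z)\int\psi^2/V^*.$$

The same lemma shows that $g^\circ-g$ lies in $\mathcal L$ and is orthogonal in the limit to every bump at $z$. It can therefore be approximated by a finite sum $g_1$ of bumps at points other than $z$.

Set $m_0=\delta h^{q/2}(g+g_1)$. Its second derivatives are bounded uniformly in $n$. For large $n$ we have $m_0(z)=\delta$ and $\dot m_0(z)=0$. The Taylor restriction holds off the support of $g_1$ because $0\le1-\psi\le|u|^2$. It holds on that support for large $n$ because $m_0=O(h^2)$ and the support stays away from $z$. So $m_0\in\mathcal M(L,\bar L)$ for large $\bar L$.

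By (A.6) and Lemma A.3, the probability limit of $[m_0]'P[m_0]$ can be made arbitrarily close to $I_2/(I_1-I_2)$. Then (A.8) matches (A.7) to within any factor $1+\eta$. □

**Proof of Theorem 3.3.** (i) Every $R_k$ has degree at most $k-1$ and satisfies $R_k(1/d)=1$. If $W_j=(I-dJ)/(1-d\lambda_j)$, then (3.1) gives

$$R_k(\lambda)=\prod_{j<k}\Big(1-\frac{1-d\lambda}{1-d\lambda_j}\Big).$$

So its roots can be placed anywhere in $(0,1)$. The claim follows from (3.2).

(ii) Write $\lambda=(1+\cos\varphi)/2$. The weights (3.4) give

$$R_k=R^\circ:=\frac{\sin k\varphi}{\sin\varphi}\cdot\frac{\sinh\theta}{\sinh k\theta},$$

because both sides are polynomials in $\lambda$ of degree $k-1$, with the same roots and the same value at $1/d$. Since $\sinh^2\theta=4(1-d)/d^2$,

$$1+\frac{d^2\lambda(1-\lambda)}{1-d}(R^\circ)^2=1+\frac{\sin^2k\varphi}{\sinh^2k\theta}\le\coth^2k\theta.\tag{A.9}$$

Substitute this into (3.2).

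(iii) We construct a design for which $\rho_z$ is uniform on the $k$ points with $\varphi=\varphi_l:=(2l-1)\pi/2k$. Put $c_j=\cos(j\pi/2k)$.

First we find an exchangeable pair $(T_1,T_2)$ of nonnegative random integers such that

$$T_1+T_2\le T,\qquad ET_1^2=\tfrac T2ET_1>0,\qquad ET_1T_2/ET_1^2=c_1.\tag{A.10}$$

For even $T$, start from $T_1=T_2=T/2$. For $T=2\nu+1$, start from the values $(\nu,\nu+1)$, $(\nu+1,\nu)$ and $(\nu,\nu)$, with probabilities $\nu/T$, $\nu/T$ and $1/T$. The first two conditions hold in both cases. The ratio in the third equals 1 for even $T$ and $1-2/\{T(T+1)\}$ for odd $T$. By hypothesis it is at least

$$1-k^{-2}\ge1-2\sin^2(\pi/4k)=c_1.$$

Now, with probability $p$, set a randomly chosen member of the pair to zero. This preserves the first two conditions and multiplies the ratio by $(1-p)/(1-p/2)$. A suitable $p$ gives (A.10).

Independently, draw $\xi$ uniformly from $[0,1]^q$, and draw $\zeta\in\{-k+1,\dots,k-2\}$ with $\Pr(\zeta=j)\propto c_jc_{j+1}$. Let $e_1$ be the first coordinate vector, and call $[0,1]^q+je_1$ cube $j$. Give the individual $T_1$ regressors equal to $\xi+\zeta e_1$ and $T_2$ equal to $\xi+(\zeta+1)e_1$. Draw the others independently and uniformly from cube $k$. Then $\bar f$ is constant on each cube, and all atoms of $\Pi$ come from translations. So A2 and A6 hold.

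Note that $c_{j-1}+c_{j+1}=2c_1c_j$ and $c_{\pm k}=0$. From a point in cube $j$ with $|j|<k$, the chain therefore stays put with probability $1/2$ and moves by $\pm e_1$ with probability $c_{j\pm1}/(4c_j)$. Otherwise it jumps to a uniform point of cube $k$. After such a jump its law is absolutely continuous, so an exact return has probability zero.

The factors $c_j$ cancel along closed paths. For $z$ in cube 0, the return probabilities are thus the central entries of the powers of a tridiagonal matrix indexed by $|j|<k$, with diagonal $1/2$ and off-diagonal $1/4$. Its odd eigenvectors vanish at 0. Its even eigenvectors are $(\cos j\varphi_l)_j$ for $l=1,\dots,k$, with squared norm $k$ and eigenvalue $(1+\cos\varphi_l)/2$. So $\rho_z$ is as required.

Any $R_k$ can be written as $R^\circ+(1-d\lambda)G$, where $G$ is a polynomial of degree at most $k-2$. The cross term in (3.2) is proportional to

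$$\sum_l\sin(k\varphi_l)\,\sin(\varphi_l)\,G\big((1+\cos\varphi_l)/2\big).$$

The function $\sin\varphi\cdot G$ is a linear combination of $\sin j\varphi$ with $1\le j<k$. Also, $\sum_l\cos(i\varphi_l)=0$ for $0<i<2k$. So the cross term vanishes, and $R^\circ$ minimizes (3.2). Since $\sin^2k\varphi_l=1$, equality holds in (A.9) on the support of $\rho_z$. The minimum is therefore $V^*\coth^2k\theta$. □

**Proof of Remark (c).** The vector $\sqrt{nh^q}(\widehat M_k-M(z))$ is a polynomial of fixed degree in the $\alpha_j,\beta_j$, and it is $O_p(1)$ at each fixed argument. By interpolation its coefficients are $O_p(1)$. Consistent estimation of the arguments therefore changes it by $o_p(1)$.

For $\widehat M^*$, first replace $d$ by a deterministic sequence $d_n\to d$. Each fixed $D_k$ changes by $o_p(1)$ in operator norm, the quadratic form used for selection changes by a factor $1+o(1)$, and (A.2) still holds. So (A.5) and the rest of the proof of Theorem 3.2(i) are unaffected. Conditioning on the individuals set aside, and passing to subsequences along which the estimate converges almost surely, completes the proof. □

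## References

Chen, K., Fan, J., Jin, Z., 2008. Design-adaptive minimax local linear regression for longitudinal/clustered data. Statistica Sinica 18, 515–534.

Fan, J., 1992. Design-adaptive nonparametric regression. Journal of the American Statistical Association 87, 998–1004.

Golub, G.H., Meurant, G., 2010. Matrices, Moments and Quadrature with Applications. Princeton University Press, Princeton.

Golub, G.H., Varga, R.S., 1961. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Part I. Numerische Mathematik 3, 147–156.

Jochmans, K., Weidner, M., 2019. Fixed-effect regressions on network data. Econometrica 87, 1543–1560.

Lin, X., Carroll, R.J., 2000. Nonparametric function estimation for clustered data when the predictor is measured without/with error. Journal of the American Statistical Association 95, 520–534.

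Martins-Filho, C., Yao, F., 2009. Nonparametric regression estimation with general parametric error covariance. Journal of Multivariate Analysis 100, 309–333.

Ruckstuhl, A.F., Welsh, A.H., Carroll, R.J., 2000. Nonparametric function estimation of the relationship between two repeatedly measured variables. Statistica Sinica 10, 51–71.

Sacks, J., Ylvisaker, D., 1978. Linear estimation for approximately linear models. Annals of Statistics 6, 1122–1137.

Shimizu, Y., 2024. Nonparametric regression under cluster sampling. arXiv:2403.04766.

Su, L., Ullah, A., 2007. More efficient estimation of nonparametric panel data models with random effects. Economics Letters 96, 375–380.

Su, L., Ullah, A., Wang, Y., 2013. Nonparametric regression estimation with general parametric error covariance: a more efficient two-step estimator. Empirical Economics 45, 1009–1024.

Tjur, T., 1991. Block designs and electrical networks. Annals of Statistics 19, 1010–1027.

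van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.

Wang, N., 2003. Marginal nonparametric kernel regression accounting for within-subject correlation. Biometrika 90, 43–52.

Watson, G.S., 1955. Serial correlation in regression analysis. I. Biometrika 42, 327–341.
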